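# INNER SEARCH WITH FEW STORED CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

An inner search method is given for linear programs in $n$ variables whose admissible set lies in a known box and has a known interior point. Its iteration bounds do not depend on the number of constraints. They contain a factor $\ell$, logarithmic in the accuracy and in the relative size of the box. With $n+p$ stored constraints, $0\le p\le n$, a randomized version needs $O(n^2\ell/(p+1))$ iterations on average. For $p=0$ it keeps a single basis, not necessarily feasible, and makes $O(n\ell)$ exchanges on average. A deterministic version stores $O(n)$ constraints and needs $O(n\ell)$ iterations and, apart from the line searches, $O(n^3\ell)$ operations. It is also a cutting plane method for arbitrary convex bodies. Exact real arithmetic is assumed.

**1. Introduction.** The problem LP studied here is to minimize $A_0x$, $A_0\ne0$, over

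$$W=\{x\in R^n:\ A_jx\le b_j,\ j=1,\dots,m\}, \tag{1.1}$$

where the $A_j$ are row vectors. We assume that a point of the interior $W^\circ$ and a box $Q\supset W$ are known. Let $f_*$ and $f^*$ be the least and the greatest cost on $W$. For $0<\varepsilon\le1$, a point $x\in W$ is *$\varepsilon$-optimal* if $A_0x-f_*\le\varepsilon(f^*-f_*)$. Put

$$\ell=1+\ln\frac1\varepsilon+\frac1n\ln\frac{\operatorname{vol}Q}{\operatorname{vol}W}. \tag{1.2}$$

Korytowski [12] proposed to solve LP by searches that cross $W^\circ$, with simplex-like work per iteration and a short memory of the constraints met. In Part A of his method, $n$ stored constraints ensure finiteness for solvable nondegenerate problems. In Part B a ray is sent from an admissible point towards the current basic solution, and the constraint that stops it enters the basis. Under dual nondegeneracy this is finite for all starting points, but the only iteration bound given is the number of dually admissible bases. His experiments favoured inner search when $m$ is much greater than $n$. It is therefore natural to ask what rate, independent of $m$, such a method can guarantee, and how many constraints it has to store.

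The polynomial bounds for simplex-type methods in [2], [3], [11] rest on perturbations of the problem and depend on $m$. So does, in the latter respect, the recent strongly polynomial bound of [14]. The closest results concern cutting plane methods; in quoting them we ignore an additive $\ln n$ in $\ell$.

- The ellipsoid method [15] takes $O(n^2\ell)$ cuts at $O(n^2)$ operations each, and keeps a dense matrix.
- The method of Yamnitsky and Levin [17] takes $O(n^3\ell)$ cuts. It keeps $n+1$ inequalities, which are combinations of the original ones.
- Vaidya's method [16] takes $O(n\ell)$ cuts, each at the cost of a matrix inversion. Anstreicher [1] reduced its memory to $25n$ constraints.
- Lee, Sidford and Wong [13] lowered the work per cut to $n^2$ times logarithmic factors. Jiang, Lee, Song and Wong [9] reached $O(n^2)$ by means of fast rectangular matrix multiplication. Both methods are randomized. The second is the solver used in recent work such as [7].

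The present paper proves two results under the assumptions above. Operations are exact arithmetic operations, comparisons and square roots.

(a) *A randomized inner search that stores $n+p$ constraints, $0\le p\le n$, finds an $\varepsilon$-optimal point in $O(n^2\ell/(p+1))$ iterations and $O(n\ell)$ exchanges on average.* The stored constraints are multiples of rows of (1.1), of faces of $Q$ and of the cost row. They are never combined. Thus one basis gives the rate of the ellipsoid method, and $(1+\delta)n$ constraints give Vaidya's rate for any fixed $\delta>0$.

(b) *A deterministic inner search that stores at most $256n$ constraints needs $O(n\ell)$ iterations and, apart from the line searches, $O(n^3\ell)$ operations.* It also yields a lower estimate of $f_*$ converging at the same rate. The iteration and operation bounds extend to convex problems given by oracles. To our knowledge, this is the first deterministic method with the complexity of [9], and the first that attains it without fast matrix multiplication.

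Several ingredients are known. The determinant as a measure of progress and the removal of constraints of small leverage come from [16]. Perceptron steps in a variable metric appear in [5] and [8], delayed rescaling in [10], and random retention of rows in [6]. The new element is a shift attached to each stored constraint, together with a potential that is linear in the slacks at an unknown point. This makes it unnecessary to compute any analytic or volumetric centre.

**2. Auxiliary results.** A *list* is a finite family of affine functions $s_i(x)=\beta_i-a_ix$ whose matrix

$$H=\sum_i a_i^Ta_i$$

is nonsingular. The *leverage* of $s_i$ in the list is $\sigma_i=a_iH^{-1}a_i^T$. The leverages are the diagonal entries of an orthogonal projection of rank $n$, so they lie in $[0,1]$ and their sum is $n$. For a row $a$ and a real $\kappa$,

$$\det(H+\kappa a^Ta)=(1+\kappa\, aH^{-1}a^T)\det H. \tag{2.1}$$

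Throughout, $p$ is an integer with $0\le p\le n$, and

$$\mu=\frac{n+p+1}{p+1}.$$

LEMMA 1. (i) *Multiplying one member of a list by $\gamma\in(0,1]$ multiplies $\det H$ by at least $\gamma^2$.*

(ii) *If a list has $n+p+1$ members, removing one of least leverage multiplies $\det H$ by at least $1/\mu$.*

(iii) *If $H_1,\dots,H_k$ are positive definite, $H=H_1+\dots+H_k$ and $aH^{-1}a^T=1$, then $aH_r^{-1}a^T\ge k$ for some $r$.*

Proof. By (2.1), the factor in (i) is $1-(1-\gamma^2)\sigma_i\ge\gamma^2$. In (ii) it is $1-\sigma_i\ge1-n/(n+p+1)=1/\mu$.

For (iii) put $h=H^{-1}a^T$. Then $ah=h^THh=1$, so $h^TH_rh\le1/k$ for some $r$. The Cauchy–Schwarz inequality gives $1=(ah)^2\le(aH_r^{-1}a^T)(h^TH_rh)$, and (iii) follows.

LEMMA 2. *Let a real $w_i$ be attached to each member of a list, and let $\bar x$ minimize $\sum_i(s_i(x)-w_i)^2$. Let $s(x)=\beta-ax$ satisfy $aH^{-1}a^T=1$, and put $\alpha_i=a_iH^{-1}a^T$. Then $\sum_i\alpha_i^2=1$ and*

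$$\sum_i\alpha_i\,(s_i(x)-w_i)=s(x)-s(\bar x)\qquad\forall x\in R^n. \tag{2.2}$$

Proof. We have $\sum_i\alpha_ia_i=aH^{-1}H=a$. Multiplying by $H^{-1}a^T$ gives $\sum_i\alpha_i^2=1$. The same identity shows that both sides of (2.2) have gradient $-a$.

The normal equations read $\sum_i(s_i(\bar x)-w_i)a_i=0$. Multiplying them by $H^{-1}a^T$ shows that the left-hand side of (2.2) vanishes at $\bar x$, as does the right-hand side.

A *convex body* is a compact convex set with nonempty interior.

LEMMA 3. *Let $K$ be a convex body with centroid $z$. If a list has at most $2n$ members, all nonnegative on $K$, then*

$$\tfrac12\ln\det H\le n\ln2-\ln\operatorname{vol}K+\sum_is_i(z).$$

Proof. By the Cauchy–Binet formula, $\det H$ is a sum of at most $4^n$ squared minors. Hence some $n$ rows $a_i$, $i\in I$, form a matrix $B$ with $|\det B|\ge2^{-n}(\det H)^{1/2}$. The map $x\mapsto(s_i(x))_{i\in I}$ sends $K$ into the nonnegative orthant. A change of variables and Jensen's inequality give

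$$1\ge|\det B|\int_K\exp\Big(-\sum_{i\in I}s_i(x)\Big)dx\ge|\det B|\,\operatorname{vol}K\,\exp\Big(-\sum_{i\in I}s_i(z)\Big).$$

Take logarithms and use $s_i(z)\ge0$ for $i\notin I$.

**3. General description of the algorithms.** The method has two levels. The lower level keeps the stored constraints and proposes a *target* $\bar x$. The upper level either stops or returns a *cut*, that is, a nonconstant affine function $s$ with $s(\bar x)\le0$.

The lower level has parameters $k,p,\lambda,\theta,q$. Between iterations it holds $k$ lists of at most $n+p$ members each. Their matrices are $H_1,\dots,H_k$, and $H=H_1+\dots+H_k$. Every stored function $s_i$ has a *shift* $w_i\in[0,1]$. Sums over $i$ run through all the lists.

Let $Q=\prod_j[c_j,c_j']$. At the start each list consists of the $n$ functions $(x_j-c_j)/(c_j'-c_j)$, and all shifts are zero. An iteration has five steps.

S1 (*target*). Find the minimizer $\bar x$ of $\sum_i(s_i(x)-w_i)^2$.

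S2 (*cut*). Obtain a cut $s(x)=\beta-ax$. Multiply it by a positive number so that $aH^{-1}a^T=1$. Put $\alpha_i=a_iH^{-1}a^T$.

S3 (*shift*). Replace every $w_i$ by $\max(0,w_i+\theta\alpha_i)$.

S4 (*exchange*). With probability $q$, independently of the past and of the cut, do the following. Choose $r$ maximizing $aH_r^{-1}a^T$, and append $\lambda s$ to the $r$-th list with shift zero. If this list now has $n+p+1$ members, remove one whose leverage in it is least.

S5 (*scaling*). For every $i$ with $w_i>1$, multiply $s_i$ by $1-w_i/4$ and then set $w_i=0$. Each such $i$ counts as one scaling.

By Lemma 1 the matrices $H_r$ stay nonsingular. We use two choices of parameters:

$$\begin{aligned}
&\text{Algorithm R}(p):&& k=1,\quad \lambda=3\sqrt\mu,\quad \theta=1/(4\lambda),\quad q=\theta^2;\\
&\text{Algorithm D}:&& k=128,\quad p=n,\quad \lambda=1/4,\quad \theta=q=1.
\end{aligned}$$

Algorithm D is deterministic. In both cases

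$$\theta=4q\lambda\le1. \tag{3.1}$$

Put $g=\frac12\ln\big((1+k\lambda^2)/\mu\big)$. For R($p$) we have $g>\ln3>1$ and $q=1/(144\mu)$. For D we have $\mu<2$, so $g>\frac12\ln\frac92>\frac34$. Therefore

$$qg-\frac{\theta^2}2\ \ge\ \begin{cases}q/2&\text{for R}(p),\\ 1/4&\text{for D.}\end{cases} \tag{3.2}$$

For LP the upper level is an inner search. It keeps the best point found and its cost $u$, called the *record*; initially $u=+\infty$. In the $t$-th iteration it takes any starting point $v^{(t)}\in W^\circ$. If $A_0\bar x<A_0v^{(t)}$, it puts

$$d^{(t)}=\bar x-v^{(t)},\qquad x^{(t)}=v^{(t)}+\eta\, d^{(t)}, \tag{3.3}$$

with the greatest $\eta$ for which $x^{(t)}\in W$. Otherwise it puts $x^{(t)}=v^{(t)}$. It then replaces $u$ by $\min(u,A_0x^{(t)})$ and returns a cut as follows.

(i) If $A_0\bar x\ge u$, the cut is $u-A_0x$.

(ii) If $A_0\bar x<u$, the search (3.3) has been made and $\eta<1$. Some constraint $j$ has stopped it, so that $A_jx^{(t)}=b_j$ and $A_jd^{(t)}>0$. Then $A_j\bar x>b_j$, and the cut is $b_j-A_jx$.

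Every search direction is a strictly admissible descent direction. The starting points may depend on the past in any way. For instance, $v^{(t)}$ may be constant, or $v^{(t+1)}=(v^{(t)}+x^{(t)})/2$.

**4. Progress in one iteration.** For the analysis, attach a *test value* $\xi_i\ge0$ to every stored function, and a test value $\xi\ge0$ to the normalized cut. Whenever a function is multiplied by a number, so is its test value. In particular, the entering function $\lambda s$ has test value $\lambda\xi$. Define

$$V=\frac12\sum_{r=1}^k\ln\det H_r,\qquad P=\sum_i\Big(\frac{w_i^2}2+(4-w_i)\xi_i\Big).$$

LEMMA 4. *Consider one iteration. Let $\chi=1$ if the exchange is made and $\chi=0$ otherwise, and let $\rho$ be the number of scalings. With $w_i,\xi_i$ taken at the beginning of the iteration, put*

$$e=\frac{\theta^2}2+4\lambda\chi\xi-\theta\sum_i\alpha_i(\xi_i-w_i).$$

*Then the increments of $P$ and $V$ satisfy*

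$$\Delta P\le e,\qquad \Delta V-\Delta P\ge\chi g+\rho/5-e.$$

Proof. Since $\sum_i\alpha_i^2=1$, replacing every $w_i$ by $w_i+\theta\alpha_i$ changes $P$ by

$$\frac{\theta^2}2-\theta\sum_i\alpha_i(\xi_i-w_i).$$

The function $w\mapsto w^2/2+(4-w)\xi_i$ is nonincreasing for $w\le0$. Hence the truncation in S3 does not increase $P$. Step S3 leaves $V$ unchanged. After it $0\le w_i\le2$, because $\theta\le1$ and $|\alpha_i|\le1$. In particular, all terms of $P$ are nonnegative.

Suppose the exchange is made. The entering function adds $4\lambda\xi$ to $P$, and a removal cannot increase $P$. By (2.1) and Lemma 1 (iii), the entry multiplies $\det H_r$ by at least $1+k\lambda^2$. By Lemma 1 (ii), a removal divides it by at most $\mu$. So $V$ increases by at least $g$.

Finally, consider a scaling with $w=w_i\in(1,2]$. The term $w^2/2+(4-w)\xi_i$ becomes $4(1-w/4)\xi_i$, so $P$ decreases by $w^2/2$. By Lemma 1 (i), $V-P$ increases by at least

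$$\frac{w^2}2+\ln\Big(1-\frac w4\Big).$$

This expression is increasing on $[1,2]$, and at $w=1$ it equals $\frac12+\ln\frac34>\frac15$. Adding the contributions of the three steps proves the lemma.

**5. Convergence.** The first theorem concerns the lower level alone. The upper level may choose its cuts, and the moment to stop, with full knowledge of the past.

THEOREM 5. *Let $K\subset Q$ be a fixed convex body, unknown to the algorithm, and put*

$$L=n+\ln(\operatorname{vol}Q/\operatorname{vol}K).$$

*Assume that every cut returned is nonnegative on $K$. Let $T$, $X$ and $S$ be the total numbers of cuts, exchanges and scalings.*

(i) *For Algorithm* R($p$),

$$\mathbf E\,T\le1440\,\frac{n+p+1}{p+1}\,L,\qquad \mathbf E\,X\le10L,\qquad \mathbf E\,S\le25L.$$

(ii) *For Algorithm* D, $T\le2560L$ *and* $S\le3200L$.

Proof. Let $z$ be the centroid of $K$. All stored functions are nonnegative on $K$, so we may take $\xi_i=s_i(z)$ and $\xi=s(z)$. Put

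$$G=k(n\ln2-\ln\operatorname{vol}K)-V+P. \tag{5.1}$$

Between iterations $P\ge\sum_i\xi_i$. Lemma 3, applied to each list, therefore gives $G\ge0$. At the start $V=-k\ln\operatorname{vol}Q$ and $P\le4kn$, whence $G\le5kL$.

Apply Lemma 2 to the union of the lists. Since $s(\bar x)\le0$,

$$\sum_i\alpha_i(\xi_i-w_i)=s(z)-s(\bar x)\ge\xi.$$

Together with (3.1), this gives $e\le\theta^2/2+4\lambda(\chi-q)\xi$. By Lemma 4,

$$\Delta G+\frac\rho5\le-\chi g+\frac{\theta^2}2+4\lambda(\chi-q)\xi. \tag{5.2}$$

For Algorithm D we have $\chi=q=1$, and the right-hand side is at most $-1/4$ by (3.2). Summation gives $T/4+S/5\le640L$, which proves (ii).

For Algorithm R($p$), condition on the past and on the current cut. Then $\chi$ has mean $q$, so the right-hand side of (5.2) has mean at most $-q/2$. Let $G_t$ be the value of $G$, and $S_t$ the number of scalings, after $t$ iterations. The sequence $G_t+qt/2+S_t/5$, stopped at $T$, is a nonnegative supermartingale. By monotone convergence,

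$$\frac q2\,\mathbf E\,T+\frac15\,\mathbf E\,S\le5L.$$

Since $\mathbf E\,X=q\,\mathbf E\,T$ and $q=1/(144\mu)$, assertion (i) follows.

If the upper level is a separation oracle for $K$, Theorem 5 bounds the number of calls needed to find a point of $K$. For this problem there is a classical lower bound (cf. [15]).

LEMMA 6. *Consider any method, possibly randomized, which proposes points until one lies in $K$ and learns about $K$ only from a separation oracle. For every integer $N\ge1$ there are a box $K\subset Q$ with $\operatorname{vol}K=3^{-N}\operatorname{vol}Q$ and an oracle for which it makes at least $N/2$ proposals on average.*

Proof. Let $Q_0=Q$. Let $Q_j$ be the first or the last third of $Q_{j-1}$ along a coordinate, according to a fair coin. Put $K=Q_N$.

A proposal $x\notin K$ is answered by a violated face of the first box $Q_j$ not containing $x$, and $Q_1,\dots,Q_j$ are disclosed as well. A successful proposal discloses all $N$ boxes. If exactly $j$ boxes are known, the next proposal lies in $Q_{j+h}$ with probability at most $2^{-h}$. It therefore discloses at most $\sum_{h\ge0}2^{-h}=2$ new boxes on average. So the mean number of proposals is at least $N/2$, and the same is true for some outcome of the coins.

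For $N\ge n$ we have $L\le3N$. In this range, and in the separation model, the order $L$ attained by Algorithm D is optimal. The same holds for R($p$) when $p$ is at least a fixed fraction of $n$.

We return to LP.

THEOREM 7. *Let $W\subset Q$, $W^\circ\ne\emptyset$, and let the upper level be the inner search of Section 3, with arbitrary starting points in $W^\circ$. The numbers of iterations, exchanges and scalings completed before an $\varepsilon$-optimal point is found satisfy the bounds of Theorem 5 with $L=n\ell$.*

Proof. Let $\hat x$ be optimal and

$$K=\hat x+\varepsilon(W-\hat x). \tag{5.3}$$

Then $K\subset W$ and $\operatorname{vol}K=\varepsilon^n\operatorname{vol}W$, so $L=n\ell$. All points of $K$ are $\varepsilon$-optimal. For the analysis, stop the upper level as soon as $u\le f_*+\varepsilon(f^*-f_*)$. Until then cuts of both kinds are nonnegative on $K$, and Theorem 5 applies.

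By Markov's inequality, $\lceil2880\mu n\ell\rceil$ iterations of R($p$) find an $\varepsilon$-optimal point with probability at least $1/2$. Independent runs reduce the probability of failure geometrically.

Algorithm D also has a computable stopping test. Like Part B of [12], and like the ellipsoid method [4], it gives a two-sided estimate of $f_*$. Define the *cost weight* of a stored function or normalized cut to be $o$ if the function arose as $o\cdot(u'-A_0x)$ for a record $u'$, and zero otherwise. Write $o_i$ and $o$ for the cost weights of $s_i$ and $s$ in step S2. Let $Y_t$ be the sum of the numbers

$$o-\sum_i\alpha_io_i$$

over the first $t$ iterations, and let $u_t$ be the record after them.

THEOREM 8. *Apply Algorithm* D *under the assumptions of Theorem 7. Whenever $Y_t>0$,*

$$u_t-\frac{512n+t/2}{Y_t}\le f_*\le u_t. \tag{5.4}$$

*If $t\ge5120\,n\ell$, then $Y_t>0$ and the two estimates differ by at most $5\varepsilon(f^*-f_*)$.*

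Proof. Fix $t$, a point $x\in W$ and a real $\tau\ge A_0x-u_t$. Use the test values

$$\xi_i=s_i(x)+\tau o_i,\qquad \xi=s(x)+\tau o.$$

They are nonnegative during the first $t$ iterations, since all records used are at least $u_t$. By Lemma 2 and $\theta=4\lambda=\chi=1$,

$$e\le\frac12+\tau\Big(o-\sum_i\alpha_io_i\Big). \tag{5.5}$$

The first inequality of Lemma 4 now gives $0\le P\le4kn+t/2+\tau Y_t$. With $x=\hat x$ and $\tau=f_*-u_t$ we obtain (5.4).

Next take $\tau=\varepsilon(f^*-f_*)$, and let $x$ be the centroid of the body $K$ in (5.3). We have $\tau\ge A_0x'-u_t$ for every $x'\in K$. Hence the functions $s_i+\tau o_i$ are nonnegative on $K$. They have the same matrices $H_r$ as the $s_i$, so Lemma 3 again gives $G\ge0$ for the quantity (5.1). Its initial value is at most $5kn\ell$. The second inequality of Lemma 4, together with (5.5) and (3.2), yields

$$t/4\le5kn\ell+\tau Y_t.$$

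For $t\ge40kn\ell=5120\,n\ell$ it follows that $\tau Y_t\ge t/8$. Moreover $4kn\le t/10$. Thus $Y_t>0$ and $(4kn+t/2)/Y_t\le4.8\,\tau$, as required.

**6. Connections between Algorithm R(0) and dual simplex.** For $p=0$ the stored rows form a nonsingular square matrix $B$, and $H=B^TB$. Writing $\beta$ and $w$ for the columns $(\beta_i)$ and $(w_i)$, steps S1 and S2 become

$$\bar x=B^{-1}(\beta-w),\qquad(\alpha_1,\dots,\alpha_n)=aB^{-1}.$$

So the target is the basic solution of the shifted constraints. The vector $\alpha$ is the tableau row of the cut, scaled to unit length.

Replacing the $i$-th row by $\lambda a$ multiplies $\det H$ by $\lambda^2\alpha_i^2$, and the largest of these factors exceeds $1$. By (2.1), removing a member of least leverage leaves the greatest determinant. Hence S4 is an ordinary pivot on an entry of $\alpha$ of greatest modulus.

An iteration thus needs two linear systems with the basis and at most one ratio test. The lower level is described by $n$ row indices and $O(n)$ reals. Shifts and scalings do not affect a factorization of the unscaled basis. It changes only at exchanges, of which there are at most $10n\ell$ on average before an $\varepsilon$-optimal point is found.

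As in Part B of [12], the ray selects the entering constraint and the starting points are arbitrary. The differences are that the basic solution is shifted, that only a random part of the cuts enter, that the cost row may enter, and that the leaving row is chosen by the size of the pivot. The bases need not be primally or dually admissible. Consequently, Theorem 7 gives no bound for Part B itself, for simplex pivot rules, or for diameters of polyhedra.

**7. Some computational questions.**

7.1. *Recursive formulae.* We keep $H^{-1}$, the matrices $H_r^{-1}$, and the leverage of every function in its own list. An entry, a removal or a scaling adds the same matrix $\kappa a^Ta$ to $H$ and to one $H_r$. With $h=H_r^{-1}a^T$, the new values are

$$H_r^{-1}-\frac{\kappa\,hh^T}{1+\kappa\,ah},\qquad \sigma_i-\frac{\kappa\,(a_ih)^2}{1+\kappa\,ah}. \tag{7.1}$$

The leverage of the new or scaled function is computed directly, and $H^{-1}$ is updated in the same way as $H_r^{-1}$.

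THEOREM 9. *Under the assumptions of Theorem 5, the lower level performs $O(n^2L)$ operations in Algorithm* D, *and $O(\mu n^2L)$ operations on average in Algorithm* R($p$).

Proof. There are $O(n)$ stored functions and a bounded number of lists. Therefore the target $\bar x=H^{-1}\sum_ia_i^T(\beta_i-w_i)$, the numbers $\alpha_i$ and the choices in S4 cost $O(n^2)$ operations. So does each update (7.1). There are at most $2X+S$ updates, and Theorem 5 bounds $T$, $X\le T$ and $S$.

7.2. *Convex problems.* The lower level does not use the fact that $W$ is a polyhedron.

COROLLARY 10. *Let $W\subset Q$ be a convex body and $f$ a continuous convex function on $W$. Suppose an oracle returns the value and a subgradient of $f$ at points of $W^\circ$, and a cut nonnegative on $W$ at all other points. Let $\ell$ be given by (1.2). Within $2560n\ell+1$ calls and $O(n^3\ell)$ further operations, Algorithm* D *produces $x\in W$ with*

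$$f(x)-\min_Wf\le\varepsilon\,(\max_Wf-\min_Wf).$$

Proof. Define $K$ by (5.3), with $\hat x$ a minimizer of $f$. By convexity, every point of $K$ satisfies the required inequality. Suppose a target $\bar x\in W^\circ$ does not, and let the row $a$ be a subgradient there. Then $a(\bar x-x)\ge f(\bar x)-f(x)>0$ for $x\in K$. So $x\mapsto a(\bar x-x)$ is a cut nonnegative on $K$. Apply Theorems 5 and 9.

No interior point has to be known here.

7.3. *Exact solutions.* Suppose that the data of LP are integers, that $W$ is bounded, and that a point of $W^\circ$ is known. Put $b_0=0$. Let a known number $M\ge2$ bound the moduli of all minors of the matrix with rows $(A_j,b_j)$, $j=0,\dots,m$.

COROLLARY 11. *Under these assumptions, Algorithm* D *yields an optimal vertex after $O(n\ln(nM))$ iterations. Algorithm* R(0) *yields one with probability at least $1/2$ after $O(n^2\ln(nM))$ iterations, with $O(n\ln(nM))$ exchanges on average. In both cases at most $n$ final line searches are added.*

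Proof. By Cramer's rule, each vertex has coordinates of modulus at most $M$, with a common denominator at most $M$. So we may take $Q=[-M,M]^n$. A simplex spanned by $n+1$ affinely independent vertices gives $\operatorname{vol}W\ge1/(n!\,M^{n+1})$. Distinct costs of vertices differ by at least $M^{-2}$, and $f^*-f_*\le2nM^2$.

Take $\varepsilon=1/(4nM^4)$. Then $\ell=O(\ln(nM))$, and every $\varepsilon$-optimal vertex is optimal. Theorem 7 and the remark after it supply an $\varepsilon$-optimal point. From that point, move to the boundary along a nonzero direction that keeps the active constraints active and does not increase the cost. Each such search raises the rank of the active set, so a vertex is reached after at most $n$ of them.

**8. Conclusions.** For bounded problems with a known interior point, a randomized inner search with one stored basis converges at a polynomial rate independent of the number of constraints. With $p\le n$ further stored constraints, the iteration bound falls by a factor of order $p+1$. With $O(n)$ stored constraints the randomization can be removed, and $O(n\ell)$ iterations suffice at an amortized cost of $O(n^2)$ operations and one ratio test each.

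We have not shown that the dependence on $p$ is best possible. The lower bound of Lemma 6 concerns separation oracles, and an exact line search may carry more information. The constants were chosen to keep the proofs short. Rounding errors have not been analysed, and no numerical tests have been made.
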